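# The finite-dimensional structure of mean field equilibria for flows of agents with path preferences over a network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean field model of Bagagiolo, Maggistro and Pesenti, in which agents choose their speeds on a network and update their path preferences by a noisy best response. We allow oriented cycles. We assume bounded Lipschitz congestion costs and a nonnegative source term in the preference dynamics, and we value each path at its optimal cost. We prove that the fixed point map is single valued and Lipschitz continuous. Hence an equilibrium exists, and it is unique when the coupling is weak. Without any smallness or monotonicity condition, an equilibrium is determined by its final state, and the set of equilibria is bi-Lipschitz equivalent to a compact subset of $\mathbb R^n$, with $n$ less than twice the number of links. Conversely, every nonempty compact subset of a Euclidean space arises in this way, if the cost of a link may depend on the masses of other links. Finally, uniqueness can fail even when each cost is an increasing affine function of its own link's mass.

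## I. INTRODUCTION

Historic centres often receive more visitors than their streets can comfortably carry. An authority that wishes to regulate this traffic needs to predict how visitors react to the congestion they create. Mean field (MF) games [1], [2] are a natural tool for this purpose. On networks, they have been studied with the nodes as states [3] and with agents moving continuously along the links [4].

Bagagiolo, Maggistro and Pesenti [5] proposed a model with one mass variable per link. It combines the speed control problem of [6] with path preference dynamics of the kind studied in [7]. Their main result [5, Theorem 2] is the existence of an equilibrium on an acyclic network with five links. The equilibrium is a fixed point of a multifunction, and agents may split among several optimal controls. Networks with cycles are left open, and uniqueness is taken as a hypothesis in a bi-level problem.

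The later paper [8] proves existence on acyclic networks for a variant whose outflows depend on the controls only through their signs. It also observes, building on [6], that optimal arrival times are monotone and hence almost everywhere unique. We use this observation below. Existence for a related model of tourist flows is proved in [9]. For deterministic games in Euclidean space, Bressan and Nguyen [10] prove that the best reply is generically single valued and exhibit open sets of games with several solutions.

In this paper we describe the whole set of equilibria of the model of [5], on networks that may contain cycles. Under hypotheses (H1)–(H3) below we prove the following.

1. Equilibria exist and require no splitting. The equilibrium is unique if the total mass, the horizon, or the Lipschitz constant of the costs is small (Theorem 2).
2. With no smallness assumption, the set of equilibria has a bi-Lipschitz embedding in $\mathbb R^n$, where $n\le 2|\mathcal E|-1$ and $\mathcal E$ is the set of links (Theorem 2).
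3. Every nonempty compact subset of $\mathbb R^k$ is bi-Lipschitz equivalent to the set of equilibria on $k+1$ links, for suitable costs depending on the whole mass vector (Theorem 3).
4. With increasing affine costs as in [5], there can be at least $2^k$ equilibria on $2k$ links, and at least four on the network of [5] (Theorem 4).

To our knowledge, these are the first results on uniqueness, multiplicity and structure of the equilibria of this model. The main difficulty is that optimal speeds jump, so they do not depend continuously on the costs in the uniform norm. We show that their *time integrals* are Lipschitz functions of the *future* costs (Lemma 1). This permits a Gronwall argument backward in time.

Section II presents the model and Section III proves the main theorem. Section IV constructs multiple equilibria, Section V treats the bi-level problem, and Section VI concludes.

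## II. MODEL DESCRIPTION

We write $|\cdot|$ for the $\ell^1$ norm of a vector, $\|\rho\|=\sup_t|\rho(t)|$, and $\operatorname{Var}$ for total variation in time.

### A. Network characteristics

Let $(\mathcal V,\mathcal E)$ be a finite directed multigraph. A link $e$ has tail $\nu_e$, head $\kappa_e\ne\nu_e$ and length $\ell_e>0$. We fix an origin $o$ and a destination $d\neq o$.

**Assumption 1.** The node $d$ is reachable from every node, and no link leaves $d$.

Oriented cycles, and in particular two-way streets, are allowed. Let $\Gamma$ be the set of simple paths from $o$ to $d$, and let $A$ be the link-path incidence matrix. Let $D_e$ be $\ell_e$ plus the distance from $\kappa_e$ to $d$. The *five-link network* of [5] has paths $p_1=(e_1,e_4)$, $p_2=(e_2,e_5)$ and $p_3=(e_1,e_3,e_5)$.

### B. Agents' dynamics and costs

Fix $T,\alpha,\beta,\eta,M>0$. A *cost profile* is a continuous function $c:[0,T]\to[0,M]^{\mathcal E}$. An agent moving on $e$ with speed $u$ pays $u^2/2+c_e$ per unit time. As in [5], an agent entering $e$ either crosses it at constant speed or stops there until $T$ and pays the penalty $\alpha D_e$. An agent who reaches $d$ does so at time $T$.

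Accordingly, an *itinerary* from $(e,t)$ consists of consecutive links $j_1=e,j_2,\dots,j_r$, possibly repeated, and entry times $t=t_1<\dots<t_r\le t_{r+1}=T$. Its cost is
$$\sum_{i<r}\frac{\ell_{j_i}^2}{2(t_{i+1}-t_i)}+\sum_{i\le r}\int_{t_i}^{t_{i+1}}c_{j_i}\,ds+F. \tag{1}$$
Here $F=\alpha D_{j_r}$ if the agent stops on $j_r$. If $\kappa_{j_r}=d$ and $t_r<T$, the agent may instead cross $j_r$, with $F=\ell_{j_r}^2/(2(T-t_r))$.

The value $V^e(t)$ is the infimum of (1) over itineraries from $(e,t)$. The path cost $J^p(t)$ is the infimum over itineraries that start at time $t$ and follow an initial segment of $p$.

Let $u^e(t)$ be an optimal speed on $e$ for $V^e(t)$, and call $a_e=u^e/\ell_e$ the *exit rate*. The outflow of $e$ is $a_e\rho_e$, where $\rho_e$ is the mass on $e$.

The path preferences $z(t)\in\mathbb R_+^\Gamma$ satisfy
$$\dot z=\gamma(t)\pi(t)-\eta z,\quad z(0)=z_0,\qquad \pi_p=\frac{e^{-\beta J^p}}{\sum_{p'\in\Gamma}e^{-\beta J^{p'}}}. \tag{2}$$
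With $y=Az$, the fraction of agents at $\nu_e$ who choose $e$ is
$$G_e(z)=y_e\Big/\sum_{j:\nu_j=\nu_e}y_j. \tag{3}$$
If the denominator vanishes, the agents divide equally among the outgoing links.

Put $G^o_e=G_e$ if $\nu_e=o$ and $P_{ej}=G_e$ if $\kappa_j=\nu_e$, with all other entries zero. For an inflow $\lambda$ at $o$, conservation of mass reads
$$\dot\rho=\lambda G^o+(P-I)\operatorname{diag}(a)\rho,\qquad \rho(0)=\rho_0. \tag{4}$$
The system is closed by $c_e(t)=\varphi_e(\rho(t))$. Our hypotheses are:

- **(H1)** $\lambda$ and $\gamma$ are bounded, measurable and nonnegative.
- **(H2)** $\rho_0$ and $z_0$ have nonnegative entries.
- **(H3)** Each $\varphi_e:\mathbb R_+^{\mathcal E}\to[0,M]$ is Lipschitz with constant $L$.

Set $m=|\rho_0|+\int_0^T\lambda$. Only the values of $\varphi$ on $\{|\rho|\le m\}$ matter, so affine costs are admissible after truncation.

*Remark 1.* In [5], $\rho_0=0$, $\lambda\in C^1$, and $\varphi_e$ depends only on $\rho_e$. Moreover $\gamma=\eta(\lambda+\dot\lambda)$, and both corresponding terms of the dynamics are taken there to be nonnegative. The choice $\gamma=\eta\lambda+\dot\lambda$, which preserves $\sum_pz_p=\lambda$ for every $\eta$, is also covered when nonnegative. As in [5], capacities do not constrain the dynamics. We evaluate $J^p$ with the controls that are optimal along $p$, following [8, eq. (6)]. One can also read [5] as using the controls optimal for $V^e$. Remark 2 treats that reading on the five-link network.

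### C. Value functions

Put $W_e(t)=V^e(t)-\int_t^Tc_e$. Represent stopping by the arrival time $\tau=\infty$, and set $g_e(\infty)=\alpha D_e$. Separating the first link in (1) gives
$$W_e(t)=\inf_{\tau>t}\left\{\frac{\ell_e^2}{2(\tau-t)}+g_e(\tau)\right\}. \tag{5}$$
If $\kappa_e=d$, then $\tau\in\{T,\infty\}$ and $g_e(T)=0$. Otherwise $\tau\in\,]t,T]\cup\{\infty\}$, and for $\tau\le T$,
$$g_e(\tau)=\min_{j:\nu_j=\kappa_e}V^j(\tau)-\int_\tau^Tc_e .$$
On the five-link network these are formulas (16)–(22) of [5]. Define
$$B=\alpha\max_eD_e+MT,\qquad \bar a=\frac{2B}{\min_e\ell_e^2},\qquad L_0=M+\bar a^2\max_e\ell_e^2 .$$

**Theorem 1.** *For every cost profile the following hold.*

*(i) The infima defining $V^e$ and $J^p$ are attained. These functions take values in $[0,B]$ and are $L_0$-Lipschitz.*

*(ii) Every selection $\tau_e(t)$ of minimizers in (5) is nondecreasing, and the minimizer is unique outside a countable set of times.*

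*(iii) The rate $a_e(t)=1/(\tau_e(t)-t)$ lies in $[0,\bar a]$, and $\dot W_e=\ell_e^2a_e^2/2$ almost everywhere.*

*Proof.* (i) Stopping at once costs at most $B$. In an itinerary of cost at most $B$, each crossing lasts at least $1/\bar a$. Such itineraries have at most $1+\bar aT$ links, even if the network has cycles. The infima are therefore attained by compactness, and $a_e\le\bar a$.

Let $0<t'-t\le1/(2\bar a)$. Take an itinerary optimal at $t'$ and start it at $t$, keeping its later times. This adds at most $M(t'-t)$ to its cost. Conversely, an itinerary optimal at $t$ can be started at $t'$, which adds at most $\bar a^2\max_e\ell_e^2\,(t'-t)$. This proves the Lipschitz bound.

(ii) Let $\tau$ be optimal at $t$ and $\tau'$ optimal at $t'>t$. Suppose $\tau'<\tau\le\infty$. Both choices are then admissible at both times. The function
$$b(s)=\frac{\ell_e^2}{2(\tau'-s)}-\frac{\ell_e^2}{2(\tau-s)}$$
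is strictly increasing for $s<\tau'$. But optimality gives $b(t')\le g_e(\tau)-g_e(\tau')\le b(t)$, a contradiction. Hence selections are monotone. Distinct times with two minimizers give disjoint open intervals, so there are at most countably many such times.

(iii) Let $\tau$ be optimal at $t\in\,]0,T[$. The function $s\mapsto \ell_e^2/(2(\tau-s))+g_e(\tau)$ touches $W_e$ from above at $t$. Their derivatives agree whenever $W_e$ is differentiable at $t$. ∎

## III. EXISTENCE AND STRUCTURE OF THE MEAN FIELD EQUILIBRIA

By Theorem 1, a cost profile $c$ determines $J$, $z$ and, almost everywhere, $a$. It therefore determines the solution $\rho=\Psi(c)$ of the linear system (4).

The matrix $P$ is nonnegative, with column sums at most one. The same is then true of the transition matrix $\Phi(t,s)$ of (4) for $s\le t$. Consequently
$$\rho\ge0,\qquad |\rho|\le m,\qquad|\dot\rho|\le\lambda+2\bar am. \tag{6}$$
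We look for fixed points of $\psi(\rho)=\Psi(\varphi\circ\rho)$ in the closed convex set
$$X=\{\rho\in C([0,T];\mathbb R_+^{\mathcal E}):\|\rho\|\le m\}.$$
By (6), $\psi(X)$ is a relatively compact subset of $X$.

We estimate $\psi$ in two steps. Tildes denote the objects associated with a second profile $\tilde c$, and
$$\Delta(t)=\int_t^T\max_e|c_e-\tilde c_e|\,ds.$$
Comparing the two costs of the same itinerary gives
$$|V^e(t)-\tilde V^e(t)|\le\Delta(t),\qquad |J^p(t)-\tilde J^p(t)|\le\Delta(t). \tag{7}$$

*Step 1: Stability of the exit rates.*

**Lemma 1.** *If $\omega$ is a scalar or vector function of bounded variation on $[t_1,t_2]\subseteq[0,T]$, then*
$$\left|\int_{t_1}^{t_2}\omega\,(a_e-\tilde a_e)\,dt\right|\le\frac{8T}{\ell_e^2}\big(\sup|\omega|+\operatorname{Var}\omega\big)\Delta(t_1).$$

*Proof.* By integration by parts, it suffices to prove this for $\omega=1$ and all $t_1,t_2$. We omit the index $e$.

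By Theorem 1(ii), $S=a+\tilde a$ is positive on an initial interval, and both rates vanish afterwards. We may assume that $[t_1,t_2]$ lies in that interval. Put $q=1/S$ and $w=W-\tilde W$. Theorem 1(iii) and (7) give
$$a-\tilde a=\frac{2}{\ell^2}\,q\,\dot w\quad\text{a.e.},\qquad |w|\le2\Delta(t_1)\quad\text{on }[t_1,t_2]. \tag{8}$$

We claim that $t+q(t)$ is nondecreasing. For $t'=t+h>t$, the inequality $\tau(t)\le\tau(t')$ gives
$$a(t)\ge\frac{a(t')}{1+ha(t')}\ge\frac{a(t')}{1+hS(t')}.$$
Adding the same inequality for $\tilde a$ and inverting yields $q(t)\le q(t')+h$, as claimed. Also $q(t)\le T-t$, since a positive rate is at least $1/(T-t)$.

Thus $q=f_1-f_2$, where $f_1=T-t$ and $f_2=T-t-q$ are nonincreasing and $0\le f_2\le f_1\le T$. By the second mean value theorem there are $s_1,s_2\in[t_1,t_2]$ with
$$\int_{t_1}^{t_2}q\dot w\,dt=f_1(t_1)\big(w(s_1)-w(t_1)\big)-f_2(t_1)\big(w(s_2)-w(t_1)\big).$$
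The absolute values of the coefficients of $w(s_1)$, $w(s_2)$ and $w(t_1)$ sum to $2f_1(t_1)\le2T$. The lemma now follows from (8). ∎

*Step 2: Stability of the preferences and masses.*

**Lemma 2.** *For every link $e$, node $v\ne d$ and time $t$,*
$$|\pi(t)-\tilde\pi(t)|\le4\beta\Delta(t),\qquad \sum_{j:\nu_j=v}|G_j(z(t))-G_j(\tilde z(t))|\le8\beta\Delta(0),$$
*and $\operatorname{Var}G_e(z(\cdot))\le2+2\beta L_0T$.*

*Proof.* If probability vectors $\mu,\tilde\mu$ satisfy $\tilde\mu\ge e^{-h}\mu$, then $|\mu-\tilde\mu|\le2h$. By (7), $|\log(\tilde\pi_p/\pi_p)|\le2\beta\Delta(t)$, which gives the first bound. Since
$$e^{\eta t}z(t)=z_0+\int_0^te^{\eta s}\gamma\pi\,ds, \tag{9}$$
we have $e^{-2\beta\Delta(0)}z\le\tilde z\le e^{2\beta\Delta(0)}z$. The denominators in (3) therefore vanish simultaneously for $z$ and $\tilde z$, and $G_j(\tilde z)\ge e^{-4\beta\Delta(0)}G_j(z)$. This gives the second bound.

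If no path passes through $\nu_e$, then $G_e$ is constant. Otherwise set
$$Y=e^{\eta t}\sum_{j:\nu_j=\nu_e}y_j,\qquad r=(A\pi)_e\Big/\sum_{j:\nu_j=\nu_e}(A\pi)_j.$$
Then $Y$ is nondecreasing, $0\le r\le1$, and $|\dot r|\le2\beta L_0$ by Theorem 1(i). Where $Y>0$, equation (9) gives $\dot G_e=(\dot Y/Y)(r-G_e)$. Hence
$$\frac{d}{dt}|G_e-r|\le-|\dot G_e|+|\dot r|\quad\text{a.e.}$$
The variation of $G_e$ on the interval $\{Y>0\}$ is thus at most $1+2\beta L_0T$. On $\{Y=0\}$ it is constant, and the jump between the two intervals is at most one. ∎

**Lemma 3.** *There is a constant $K$, depending only on the network and on $\alpha,\beta,M,T$, and nondecreasing in $T$, such that*
$$\|\Psi(c)-\Psi(\tilde c)\|\le Km\,\Delta(0).$$

*Proof.* Let $\rho=\Psi(c)$ and $\tilde\rho=\Psi(\tilde c)$, and let $N_j$ be column $j$ of $P-I$. Subtracting the two equations (4) gives
$$\frac d{dt}(\rho-\tilde\rho)=(P-I)\operatorname{diag}(a)(\rho-\tilde\rho)+\sum_j\tilde\rho_jN_j(a_j-\tilde a_j)+R, \tag{10}$$
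where
$$R=\lambda(G^o-\tilde G^o)+(P-\tilde P)\operatorname{diag}(\tilde a)\tilde\rho .$$
By Lemma 2, $\int_0^T|R|\le8\beta m(1+\bar aT)\Delta(0)$. By variation of constants,
$$\rho(t)-\tilde\rho(t)=\int_0^t\Phi(t,s)R(s)\,ds+\sum_j\int_0^t\omega_j(s)(a_j-\tilde a_j)(s)\,ds,$$
with $\omega_j(s)=\tilde\rho_j(s)\Phi(t,s)N_j(s)$. The three factors of $\omega_j$ satisfy:

- $0\le\tilde\rho_j\le m$ and $\operatorname{Var}\tilde\rho_j\le m(1+2\bar aT)$, by (6);
- $\Phi(t,\cdot)$ has operator norm at most one and variation at most $2\bar aT$;
- $|N_j|\le2$ and $\operatorname{Var}N_j\le|\mathcal E|(2+2\beta L_0T)$, by Lemma 2.

Applying Lemma 1 to each $\omega_j$ completes the proof. ∎

**Definition 1.** A *MF equilibrium* is a fixed point of $\psi$. We denote the set of equilibria by $\mathcal M$.

The definition in [5] also lets agents split among the optimal controls. By Theorem 1(ii), this can alter the rates only at countably many times, so it gives the same equilibria.

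**Theorem 2.** *Let Assumption 1 and (H1)–(H3) hold.*

*(i) The map $\psi$ is Lipschitz with constant $KmLT$, and $\mathcal M$ is nonempty and compact. If $KmLT<1$, the equilibrium is unique, and the iterates of $\psi$ converge to it geometrically from every point of $X$.*

*(ii) Whatever the value of $KmLT$, there is a constant $C$, depending only on the data, such that all $\rho,\tilde\rho\in\mathcal M$ satisfy*
$$C^{-1}\|\rho-\tilde\rho\|\le|\rho(T)-\tilde\rho(T)|+|y(T)-\tilde y(T)|\le C\|\rho-\tilde\rho\|. \tag{11}$$
*Consequently $\mathcal M$ is bi-Lipschitz equivalent to a compact subset of $\mathbb R^n$, where*
$$n=|\mathcal E|+\operatorname{rank}A-1\le2|\mathcal E|-1.$$

*Proof.* (i) For $c=\varphi\circ\rho$ and $\tilde c=\varphi\circ\tilde\rho$, (H3) gives
$$\Delta(t)\le L\int_t^T|\rho-\tilde\rho|\,ds. \tag{12}$$
Lemma 3 then gives the Lipschitz constant. Schauder's theorem gives a fixed point. The set $\mathcal M$ is closed and contained in $\psi(X)$, hence compact. The last assertion is the contraction principle.

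(ii) Below, $C$ denotes constants depending only on the data. The right inequality in (11) follows from (9), (12) and Lemma 2.

For the left inequality, put $\delta=|\rho-\tilde\rho|+|y-\tilde y|$. Integrate (10) over $[t,T]$. Its first term contributes at most $2\bar a\int_t^T\delta$. Its second term contributes at most $C\Delta(t)$, by Lemma 1 with the weights $\tilde\rho_jN_j$. Its third term satisfies $|R|\le C|G(z)-G(\tilde z)|$.

Next, integrate the difference of the equations $\dot y=\gamma A\pi-\eta y$ over $[t,T]$, using $|\pi-\tilde\pi|\le4\beta\Delta$. Together with (12), these bounds give
$$\delta(t)\le\delta(T)+C\int_t^T\delta\,ds+C\int_t^T|G(z)-G(\tilde z)|\,ds. \tag{13}$$

The last term needs care, since $z_0$ may have zero entries. Let $t_*=\max\{t\le T:\int_0^t\gamma=0\}$ and let $\varepsilon>0$. Divide $[0,T]$ into three parts, some possibly empty.

- For $s\le t_*$, we have $z=\tilde z$.
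- For $t_*<s<t_*+\varepsilon$, Lemma 2 and (12) give $|G(z)-G(\tilde z)|\le C\|\rho-\tilde\rho\|$.
- For $s\ge t_*+\varepsilon$, all entries of $z$ and $\tilde z$ are at least $|\Gamma|^{-1}e^{-\eta T-\beta B}\int_0^{t_*+\varepsilon}\gamma>0$. Hence $|G(z)-G(\tilde z)|\le C_\varepsilon\delta$.

On the third part, (13) and Gronwall's inequality give $\delta\le C_\varepsilon\delta(T)$, after enlarging $C_\varepsilon$. Substituting this in (13), we obtain for all $t$
$$\delta(t)\le C'_\varepsilon\delta(T)+C\varepsilon\|\rho-\tilde\rho\|+C\int_t^T\delta\,ds,$$
with $C$ independent of $\varepsilon$. A second application of Gronwall's inequality gives
$$\|\rho-\tilde\rho\|\le e^{CT}\big(C'_\varepsilon\delta(T)+C\varepsilon\|\rho-\tilde\rho\|\big).$$
Choosing $\varepsilon$ with $C\varepsilon e^{CT}\le1/2$ proves (11).

Finally, $y(T)$ lies in the range of $A$. By (9), $\sum_{e:\nu_e=o}y_e(T)=\sum_pz_p(T)$ has the same value at all equilibria. Thus $y(T)$ lies in a fixed affine space of dimension $\operatorname{rank}A-1$. ∎

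On the five-link network, $n=7$. The next consequence uses a counting argument familiar from the theory of regular economies [11], [12].

**Corollary 1.** *Under the hypotheses of Theorem 2, fix $\zeta>0$ and let $(\rho_0,z_0)$ vary in*
$$\Omega=\mathbb R_+^{\mathcal E}\times\{z: z_p>0\text{ for all }p,\ |z|=\zeta\}.$$
*On each compact subset of $\Omega$, the number of equilibria is bounded by an integrable function. In particular, it is finite for almost every initial state in $\Omega$.*

*Proof.* For initial states in a compact subset of $\Omega$, the masses and preferences are uniformly bounded, and the preferences are bounded away from zero. The derivation of (13) did not use equality of the initial states, and it works with $z$ in place of $y$. Since now $|G(z)-G(\tilde z)|\le C|z-\tilde z|$, Gronwall's inequality shows that $(\rho(T),z(T))$ determines the whole trajectory in a Lipschitz way.

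The map from final to initial states is therefore a Lipschitz map between bounded subsets of affine spaces of the same dimension. Extend it to a Lipschitz map $S$, and let $Z$ be a ball containing the final states. The number of equilibria with initial state $x$ is at most $\#(Z\cap S^{-1}(x))$. By the area formula [13], the integral of this function is $\int_Z|\det DS|<\infty$. ∎

*Remark 2 (the other reading of the path costs).* On the five-link network, suppose that paths are evaluated with the controls optimal for $V^e$. Then
$$J^{p_2}=V^{e_2},\qquad J^{p_1}(t)=V^{e_1}(t)+h(\tau_{e_1}(t)),$$
where $h=(V^{e_4}-V^{e_3})^+$ and $h(\infty)=0$. The formula for $J^{p_3}$ is that for $J^{p_1}$ with $e_3$ and $e_4$ exchanged.

The map $\psi$ is still single valued and continuous. Indeed, if the cost profiles converge uniformly, the minimizers in (5) converge wherever the limiting minimizer is unique. Hence $a$ and $J$ converge almost everywhere, and $z$ converges uniformly. The vanishing of a denominator in (3) does not depend on the costs, so the coefficients of (4) converge boundedly almost everywhere. Thus $\mathcal M$ is again nonempty and compact.

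If $z_0$ has positive entries and $\gamma$ has bounded variation, Theorem 2(ii) also remains true. In this case $G(z(\cdot))$ is Lipschitz in time and $|G(z)-G(\tilde z)|\le C\delta$. It therefore suffices to prove, for two equilibria,
$$\left|\int_t^T\omega\,(\pi-\tilde\pi)\,ds\right|\le C\Delta(t)\quad\text{for }\omega=\gamma\text{ and }\omega=e^{\eta s}\gamma.$$
We have $\pi-\tilde\pi=U(s)(J-\tilde J)$, where $U$ is the averaged Jacobian of the logit map. It has bounded variation because $J$ and $\tilde J$ do. By (7), only the terms $h(\tau)-\tilde h(\tilde\tau)$, with $\tau=\tau_{e_1}$, need attention.

At an equilibrium, $\dot V^e=\ell_e^2a_e^2/2-c_e$ has bounded variation. So $V^e$, and hence $h$, is a difference of Lipschitz convex functions, with bounds depending only on the data. Where both arrival times are finite,
$$h(\tau)-\tilde h(\tilde\tau)=(h-\tilde h)(\tilde\tau)-(\tau-s)(\tilde\tau-s)H(s)(a_{e_1}-\tilde a_{e_1}),$$
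with $H=\int_0^1h'(\theta\tau+(1-\theta)\tilde\tau)\,d\theta$ and $h'$ a one-sided derivative. Since $\tau$ and $\tilde\tau$ are monotone, $H$ has bounded variation. Thus (7) and Lemma 1 apply to the two terms.

Exactly one arrival time is finite on an interval where $a_{e_1}-\tilde a_{e_1}$ has constant sign and modulus at least $1/T$. By Lemma 1, the part of this interval in $[t,T]$ has length at most $C\Delta(t)$. Where both arrival times are infinite, the term vanishes. This proves the estimate.

## IV. MULTIPLE EQUILIBRIA

### A. Arbitrary compact sets

The following converse to Theorem 2 is in the spirit of the results of Robbins [14] on fixed point sets and of Mas-Colell [15] on equilibrium prices.

**Theorem 3.** *Let $\mathcal C\subset\mathbb R^k$ be nonempty and compact. On $k+1$ parallel links there are data satisfying (H1)–(H3), with constant $\lambda$, $\rho_0=0$ and costs depending on the whole mass vector, for which $\mathcal M$ is bi-Lipschitz equivalent to $\mathcal C$.*

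*Proof.* After an affine embedding, $\mathcal C$ lies in the relative interior of the probability simplex $\Sigma\subset\mathbb R^{k+1}$. Let $\bar q$ be the barycentre of $\Sigma$. Take
$$\lambda=\gamma=\eta=\beta=1,\quad \alpha=\tfrac12,\quad \ell_e=4,\quad z_0=\bar q,\quad T=1+\varepsilon\le2.$$
Stopping is always strictly optimal, so $a=0$ and $J^e=2+\int_t^Tc_e$. The equilibrium conditions become
$$\dot\rho=z,\qquad\dot z=\pi-z,\qquad\dot\pi_e=\pi_e\Big(\varphi_e(\rho)-\sum_j\pi_j\varphi_j(\rho)\Big), \tag{14}$$
with $\rho(0)=0$, $z(0)=\bar q$ and $\pi(T)=\bar q$.

Fix $q_*\in\mathcal C$ and define, for $q\in\Sigma$,
$$\Theta(q)=q+\min\{1,\operatorname{dist}(q,\mathcal C)\}(q_*-q).$$
This Lipschitz map sends $\Sigma$ into its relative interior, and its fixed point set is $\mathcal C$. The functions $\Xi_e=-\log\Theta_e$ are therefore nonnegative and Lipschitz.

Put $\vartheta(t)=((t-1)^+/\varepsilon)^2$. Let $\pi^q(t)\in\Sigma$ be proportional to $(q_ee^{\vartheta(t)\Xi_e(q)})_e$. It is Lipschitz in $q$, uniformly in $t$ and $\varepsilon$. Let $(\rho^q,z^q)$ solve the first two equations in (14) with $\pi=\pi^q$ and the given initial data. For $t\in[1,T]$,
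$$\rho^q(t)=t\bar q+(t-1+e^{-t})(q-\bar q)+\int_1^t(1-e^{s-t})(\pi^q(s)-q)\,ds.$$
The integral has Lipschitz constant $O(\varepsilon)$ in $q$, and $t-1+e^{-t}\ge1/e$. We can thus fix $\varepsilon$ so that
$$|\rho^q(t)-\rho^{q'}(t)|\ge|q-q'|/3\qquad\text{for all }t\in[1,T]. \tag{15}$$
Since $|\rho^q(t)|=t$ and $|\dot\rho^q|=1$, it follows that $|q-q'|\le6|\rho^q(t)-\rho^{q'}(t')|$ for all $t,t'\in[1,T]$.

Hence $\rho^q(t)\mapsto\Xi(q)$, for $t\in[1,T]$, is well defined and Lipschitz. Extend it to a bounded, nonnegative Lipschitz map $\hat\Xi$ on $\mathbb R_+^{k+1}$, and set
$$\varphi(\rho)=\dot\vartheta(\min\{|\rho|,T\})\,\hat\Xi(\rho).$$
This satisfies (H3), and $\varphi(\rho^q(t))=\dot\vartheta(t)\Xi(q)$ on $[0,T]$. Therefore $(\rho^q,z^q,\pi^q)$ is the unique solution of (14) starting from $(0,\bar q,q)$.

The vector $\pi^q(T)$ is proportional to $(q_e/\Theta_e(q))_e$. It equals $\bar q$ exactly when $\Theta(q)=q$. Thus $\mathcal M=\{\rho^q:q\in\mathcal C\}$. The map $q\mapsto\rho^q$ is Lipschitz, and so is its inverse by (15). ∎

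Taking a cube for $\mathcal C$ shows that the largest Hausdorff dimension of $\mathcal M$, over networks with $E$ links and data satisfying (H1)–(H3), lies between $E-1$ and $2E-1$.

### B. Increasing affine costs

In the Lasry–Lions theory [1], increasing congestion costs lead to uniqueness. This fails here, within the hypotheses of [5].

**Theorem 4.** *Let $\beta>0$ and $k\ge1$. On a network of $k$ parallel routes with two links each, there are data with at least $2^k$ equilibria. In these data $\lambda$ is constant, $\gamma=\eta\lambda$, $|z_0|=\lambda$, $\rho_0=0$, and each $\varphi_e$ is a strictly increasing affine function of $\rho_e$ alone. On the five-link network there are such data with at least four equilibria, under either reading of the path costs.*

*Proof.* Put $\sigma=e^{-20}$ and $\mu=(k+1)/\sigma$, and let $0<\varepsilon<\sigma$ be small. Take $T=1$, $\alpha=1/2$, $\lambda=k$, $\eta=\varepsilon$, and initial preference one for each route. On a route with first link $i$ and second link $j$, set
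$$\ell_i=\varepsilon,\quad\ell_j=\sigma,\quad\varphi_i=205\mu\sigma+\rho_i,\quad\varphi_j=\mu\rho_j.$$

On the five-link network, use these data with $k=2$ on $p_1$ and $p_2$. Give $p_3$ initial preference zero, and put $\varphi_{e_3}=\rho_{e_3}$ and $\ell_{e_3}=4\mu+1$. For every $\rho\in X$ we then have $V^{e_3}\ge\ell_{e_3}/2>V^{e_4}$. So $e_3$ does not affect the rates of the other links.

For $\rho\in X$, call a route *slow* if
$$\int_\tau^1\rho_j\,ds\ge206\sigma(1-\tau)\quad\text{for all }\tau\in[0,1],$$
and *fast* if $\rho_j\le204\sigma$ on $[1-\sigma,1]$. Prescribing a type for each route defines $2^k$ disjoint, nonempty, closed convex subsets of $X$. By Schauder's theorem, it suffices to show that $\psi$ preserves each type when $\varepsilon$ is small.

*Reduction to one route.* Write $x=1-t$ and $\Lambda=\log(1/x)$. By (5), $a_j=1/x$ for $x>\sigma$ and $a_j=0$ for $x<\sigma$. The function $W_j=\min\{\sigma/2,\sigma^2/(2x)\}$ satisfies $0\le\dot W_j\le1/2$, and
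$$g_i(\tau)=W_j(\tau)+\int_\tau^1\big[\mu(\rho_j-205\sigma)-\rho_i\big]\,ds. \tag{16}$$
With the rates induced by $\rho$, let
$$\dot\xi=1-a_i\xi,\qquad\dot\zeta=a_i\xi-a_j\zeta,\qquad\xi(0)=\zeta(0)=0. \tag{17}$$

Since $|z-z_0|\le2k\varepsilon$, the actual inflow into $i$ is $1+O(\varepsilon)$. On the five-link network $G_{e_3}=O(\varepsilon)$, so the total mass that ever enters or leaves $e_3$ is $O(\varepsilon)$. Thus $(\psi(\rho)_i,\psi(\rho)_j)$ solves (17) up to a forcing term of $L^1$ norm $O(\varepsilon)$. The transition matrix of (17) has norm at most one. Hence
$$\sup_t|\psi(\rho)_j-\zeta|=O(\varepsilon),\quad\text{uniformly in }\rho\in X. \tag{18}$$

*Slow routes.* Since $\rho_i\le k$, (16) gives $g_i(\tau)\ge g_i(1)$. The best finite arrival time is therefore $\tau=1$. Comparing it with stopping gives $a_i=1/x$ for $x>\varepsilon$ and $a_i=0$ for $x<\varepsilon$.

If $a_i$ were $1/x$ throughout, (17) would give $\xi=x\Lambda$ and $\zeta=\zeta_0$, where
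$$\zeta_0=\tfrac12x\Lambda^2\quad(x\ge\sigma),\qquad\zeta_0\ge200\sigma+20(\sigma-x)\quad(x\le\sigma).$$
The actual $\zeta$ differs from $\zeta_0$ by at most $\varepsilon\log(1/\varepsilon)$, the value of $\xi$ at $x=\varepsilon$. We claim that
$$\int_0^b(\zeta_0-207\sigma)\,dx\ge0\quad\text{for all }b\in[0,1]. \tag{19}$$

- For $b\le\sigma$, the integral is at least $13\sigma b-10b^2\ge3\sigma b$.
- On $[\sigma,e^{-2}]$, $\zeta_0$ increases with $x$ from the value $200\sigma$, and its slope $\Lambda^2/2-\Lambda$ exceeds $100$ on $[\sigma,2\sigma]$. The negative part of the integrand on $[\sigma,e^{-2}]$ thus has integral at most $49\sigma^2/200<3\sigma^2$. This proves (19) for $b\le e^{-2}$.
- For $b\ge e^{-2}$, we have $\int_0^b\zeta_0\,dx\ge\int_\sigma^{e^{-2}}2x\,dx>207\sigma$.

By (18) and (19), the route is slow for $\psi(\rho)$ when $\varepsilon$ is small.

*Fast routes.* Now (16) gives $\dot g_i\ge k+1$ on $[1-\sigma,1]$. Let $t\le1-\sigma$. Arrival at time $1$ is better than stopping, because $x>\varepsilon$. For $\tau\ge1-\sigma+\varepsilon$, the $\tau$-derivative of $\varepsilon^2/(2(\tau-t))$ is at least $-1/2$. Therefore $\tau_i(t)\le1-\sigma+\varepsilon$, that is,
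$$a_i\ge1/v,\qquad v=x-\sigma+\varepsilon.$$
The function $v\log(1/v)$ solves $\dot\xi=1-\xi/v$ and is nonnegative at $t=0$. Comparison and then concavity give, for $x\ge\sigma$,
$$\xi\le v\log(1/v)\le x\Lambda-(\sigma-\varepsilon)(\Lambda-1).$$
For $x>\sigma$, the total mass $N=\xi+\zeta$ satisfies $\frac d{dt}(N/x)=1/x+\xi/x^2$. Moreover,
$$\int_\sigma^1\frac{dx}x=20,\qquad\int_\sigma^1\frac\Lambda x\,dx=200,\qquad\int_\sigma^1\frac{\Lambda-1}{x^2}\,dx=2+\frac{18}\sigma.$$
It follows that $N\le202\sigma+18\varepsilon$ at time $1-\sigma$. Since $\dot N\le1$, we get $\zeta\le203\sigma+18\varepsilon$ on $[1-\sigma,1]$. By (18), the route is fast for $\psi(\rho)$ when $\varepsilon$ is small.

The path costs entered this proof only through the bound on $|z-z_0|$ and the continuity of $\psi$. So it also applies to the reading in Remark 2. ∎

## V. BI-LEVEL OPTIMIZATION

Following [5], let a central authority choose costs $\varphi_e=\alpha'_e\rho_e+\alpha''_e$, with $\theta=(\alpha',\alpha'')$ in a nonempty compact set $\mathcal K\subset\mathbb R_+^{2|\mathcal E|}$. Given a continuous target $\rho^{\rm ref}$, it considers
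$$\inf_{\theta\in\mathcal K}\ \sup_{\rho\in\mathcal M_\theta}\|\rho-\rho^{\rm ref}\|. \tag{20}$$
Solvability under a uniqueness hypothesis is claimed without proof in [5]. Theorem 4 shows that this hypothesis can fail. We prove the claim for (20) and give a sufficient condition for the hypothesis. Choose $M$ and $L$ valid for all $\theta\in\mathcal K$.

**Corollary 2.** *Let Assumption 1, (H1) and (H2) hold. If every $\mathcal M_\theta$ is a singleton, the infimum in (20) is attained. This is the case when $KmLT<1$, and the equilibrium is then a Lipschitz function of $\theta$.*

*Proof.* By Lemma 3,
$$\|\psi_\theta(\rho)-\psi_{\tilde\theta}(\tilde\rho)\|\le KmT\big(L\|\rho-\tilde\rho\|+(m+1)|\theta-\tilde\theta|\big).$$
Together with (6), this shows that $\{(\theta,\rho):\rho\in\mathcal M_\theta\}$ is compact. Under uniqueness, (20) minimizes a continuous function on this set. If $KmLT<1$, uniqueness follows from Theorem 2, and the displayed inequality applied to two equilibria gives the Lipschitz dependence. ∎

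## VI. CONCLUSIONS

Under (H1)–(H3), equilibria exist on networks with or without cycles, and they are unique for weak coupling. Up to bi-Lipschitz equivalence, the possible sets of equilibria are exactly the nonempty compact subsets of Euclidean spaces. Their largest dimension is determined by the number of links up to a factor of about two.

Several questions remain open. We do not know the exact largest dimension, or which compact sets occur when each cost depends only on its own link. Corollary 1 gives no information at the particular state $\rho_0=0$. We have also not studied the limit $\beta\to\infty$, in which our Lipschitz constants blow up.

## REFERENCES

[1] J.-M. Lasry, P.-L. Lions, "Mean field games", *Jpn. J. Math.*, vol. 2, pp. 229–260, 2007.

[2] M. Huang, R. Malhamé, P. Caines, "Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle", *Commun. Inf. Syst.*, vol. 6, pp. 221–252, 2006.

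[3] O. Guéant, "Existence and uniqueness result for mean field games with congestion effect on graphs", arXiv:1110.3442.

[4] Y. Achdou, P. Mannucci, C. Marchi, N. Tchou, "First order mean field games on networks", arXiv:2207.10908.

[5] F. Bagagiolo, R. Maggistro, R. Pesenti, "A mean field approach to model flows of agents with path preferences over a network", arXiv:1903.00561, 2019.

[6] F. Bagagiolo, S. Faggian, R. Maggistro, R. Pesenti, "Optimal control of the mean field equilibrium for a pedestrian tourists' flow model", *Netw. Spat. Econ.*, DOI 10.1007/s11067-019-09475-4, 2019.

[7] G. Como, K. Savla, D. Acemoglu, M. A. Dahleh, E. Frazzoli, "Stability analysis of transportation networks with multiscale driver decisions", *SIAM J. Control Optim.*, vol. 51, pp. 230–252, 2013.

[8] F. Bagagiolo, R. Maggistro, R. Pesenti, "Origin-to-destination network flow with path preferences and velocity controls: a mean field game-like approach", *J. Dyn. Games*, vol. 8, pp. 359–380, 2021. Equation numbers refer to arXiv:2006.09506.

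[9] J. Andria, R. Maggistro, R. Pesenti, "Sustainable management of tourist flow networks: a mean field model", *J. Optim. Theory Appl.*, DOI 10.1007/s10957-023-02158-8, 2023.

[10] A. Bressan, K. T. Nguyen, "Generic properties of first order mean field games", arXiv:2210.14643.

[11] G. Debreu, "Economies with a finite set of equilibria", *Econometrica*, vol. 38, pp. 387–392, 1970.

[12] T. Rader, "Nice demand functions", *Econometrica*, vol. 41, pp. 913–935, 1973.

[13] L. C. Evans, R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992, Chapter 3.

[14] H. Robbins, "Some complements to Brouwer's fixed point theorem", *Israel J. Math.*, vol. 5, pp. 225–226, 1967.

[15] A. Mas-Colell, "On the equilibrium price set of an exchange economy", *J. Math. Econom.*, vol. 4, pp. 117–126, 1977.
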